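# Binary VCSPs beyond tree metrics: a trichotomy via weighted matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirai, Iwamasa, Murota, and Živný determined the binary VCSP instances that are sums of two quadratic M-convex functions. Their representation theorem has a metric reading: the labels are vertices of a tree, and each pair of variables pays the negative of the distance between its labels.

We ask which graphs can replace the tree, and answer this question for every minor-closed class. The problem is strongly NP-hard if the class contains all theta graphs, all graphs $K_{2,m}$, or arbitrarily large cacti of 4-cycles. Otherwise it is equivalent to minimum-weight exact matching if the class contains all figure-eights, and it is solvable in polynomial time if not. The tractable side properly extends the tree case. Already on a cycle it contains nonbipartite matching, and instances that are not sums of two M-convex functions of any kind.

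## 1 Introduction

A *binary valued constraint satisfaction problem (VCSP)* asks for a minimizer of a sum of unary and binary cost functions on a finite product $D_1\times\cdots\times D_r$. Cooper and Živný [5] found a tractable class defined by the joint winner property, and Iwamasa, Murota, and Živný [16] explained its tractability by M-convex intersection. Hirai, Iwamasa, Murota, and Živný [14] then characterized the *quadratic M₂-representable* instances, whose 0-1 encodings are sums of two quadratic M-convex functions.

By [14, Theorem 2.3], such an instance consists of unary terms and a positive combination of squares indexed by a laminar family. A laminar family is a rooted tree. If $y$ of the $r$ chosen labels lie below an edge, then this edge separates $ry-y^2$ pairs of them. Hence the quadratic M₂-representable instances are exactly the functions

$$F(X_1,\dots,X_r)=\sum_{p}F_p(X_p)-\sum_{p<q}d(X_p,X_q)\tag{1.1}$$

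in which $d$ is the metric of a weighted tree containing the labels as vertices. This suggests a question: *Which graphs can take the place of the tree?* For a class $\mathcal G$ of simple graphs, we consider the following problem.

**DISPERSION($\mathcal G$)**

**Given:** A connected graph $G=(V,E)\in\mathcal G$ with positive integer edge lengths, nonempty sets $D_1,\dots,D_r\subseteq V$, and unary costs $F_p:D_p\to\mathbf Z$.

**Problem:** Minimize (1.1) over $D_1\times\cdots\times D_r$, where $d$ is the shortest-path metric of $G$.

The answer involves the graphs $K_{2,m}$ and three other families.

- The *theta graph* $\Theta_m$ consists of three internally disjoint paths of $m$ edges with the same two ends.
- The *figure-eight* $\Omega_m$ consists of two cycles of $m$ edges sharing one vertex.
- A *square cactus* is a connected graph all of whose blocks are 4-cycles.

It also involves **OPTIMAL EXACT MATCHING**: given a graph whose edges have integer weights and are colored red or blue, and an integer $k$, find a minimum-weight perfect matching with exactly $k$ red edges, or report that there is none.

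**Theorem 1.1.** *Let $\mathcal G$ be a minor-closed class.*

1. *If $\mathcal G$ contains all $\Theta_m$, or all $K_{2,m}$, or square cacti with arbitrarily many blocks, then DISPERSION($\mathcal G$) is strongly NP-hard.*
2. *If (1) does not apply and $\mathcal G$ contains all $\Omega_m$, then DISPERSION($\mathcal G$) and OPTIMAL EXACT MATCHING are equivalent under polynomial-time Turing reductions. Both reductions keep polynomially bounded numbers polynomially bounded.*
3. *In every other case, DISPERSION($\mathcal G$) is solvable in polynomial time.*

For example, graphs with at most one cycle fall under (3). Outerplanar graphs of cyclomatic number at most $g$ fall under (2) for each $g\ge2$. The class of all graphs of cyclomatic number at most two falls under (1).

OPTIMAL EXACT MATCHING with polynomially bounded weights is solvable in randomized polynomial time [17]. This gives a dichotomy.

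**Corollary 1.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let numbers be written in unary. For a minor-closed class $\mathcal G$, DISPERSION($\mathcal G$) is solvable in randomized polynomial time if and only if Theorem 1.1 (1) does not apply.*

**Overview.** Consider a hexagon with unit lengths and vertices $1,2,3,1',2',3'$ in cyclic order. Let $u_i$ be the number of variables at $i$ minus the number at $i'$. Up to a constant, the binary part of (1.1) is

$$\tfrac14\left[(u_1+u_2+u_3)^2+(-u_1+u_2+u_3)^2+(-u_1-u_2+u_3)^2\right].$$

Once $u_1+u_2+u_3$ is fixed, this equals $u_1^2+(u_1+u_2)^2$ plus unary terms. We have recovered a laminar sum of squares, but antipodal vertices enter with opposite signs. These signs turn a flow problem into a nonbipartite matching problem.

We call such a pairing of two antipodal paths a *fold*. Section 2 shows that one fold can be handled by weighted matching, and boundedly many by exact matching. Section 3 shows that, outside case (1), every metric is described by boundedly many paths and folds. The key point is that a point with two antipodes on long paths forces a large theta minor. Section 4 proves the lower bounds.

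**Related works.**

- The connection between quadratic M-convexity and tree metrics is due to Hirai and Murota [15], and the case of forests in Theorem 1.1 is covered by [6, 14]. Maximum matching also occurs in the classification by triangles in [6]. The algorithm of [14] moreover finds the tree from the cost functions. Here the graph is part of the input, and we do not treat recognition.
- Maximizing a sum of pairwise distances is known as max-sum dispersion. Under a cardinality constraint, Hansen and Moon [12] proved strong NP-hardness on general networks and gave an algorithm for trees. Under matroid constraints, there is a $1/2$-approximation [1], and a PTAS for distances of negative type [4]. We know of no earlier classification of exact solvability by graph class. Theta subgraphs are also the obstruction to negative type in metric graphs [3].
- Hirai [13] used L-convexity to classify the graphs on which the minimum 0-extension problem is tractable. There the distances have nonnegative coefficients, whereas in (1.1) they have coefficient $-1$.
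- Exact matching was introduced in [19]. A deterministic polynomial-time algorithm has been announced for bipartite graphs [7], and a subexponential one for general graphs [11]. To our knowledge, the complexity of OPTIMAL EXACT MATCHING is open. By Theorem 1.1, settling it would settle every class in case (2).

**Notation.** Let $[n]:=\{1,\dots,n\}$, and let $\chi_v$ be the unit vector of $v$. For an assignment $X$, put $\mu_v:=|\{p:X_p=v\}|$ and $\mu(S):=\sum_{v\in S}\mu_v$. For two functions of $X$, we write $\Phi\simeq\Psi$ if $\Phi-\Psi$ is a sum of unary functions. In particular, every affine function of $\mu$ is $\simeq0$. A function on a product $U\times U'$ is *separable* if it has the form $\alpha(a)+\beta(b)$.

## 2 Representation by signed laminar functions

### 2.1 Minimization via matching

Let $\sigma:V\to\{1,-1\}$, and let $\mathcal L$ be a laminar family of nonempty subsets of $V$ with a nonnegative weight $c$. Put $y_L:=\sum_{v\in L}\sigma(v)\mu_v$. The *signed laminar problem* is to minimize

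$$\sum_pF_p(X_p)+\sum_{L\in\mathcal L}c(L)\,y_L^2,$$

where the data are rational and the values of some of the $y_L$ may be prescribed.

The next lemma applies the bidirected flows of Edmonds and Johnson [8]. We give the standard gadgets explicitly, since part (2) uses them.

**Lemma 2.1.**

1. *The signed laminar problem is solvable in polynomial time.*
2. *For fixed $k$, the problem with additional constraints $\mu(W_j)=N_j$ $(j\in[k])$, where $W_j\subseteq V$ and $N_j\in\{0,\dots,r\}$, reduces to OPTIMAL EXACT MATCHING.*

*Proof.* (1). Introduce 0-1 variables $x_{pv}$ for $v\in D_p$, with the equations $\sum_vx_{pv}=1$. If $y_L$ is not prescribed, write $y_L=-r+\sum_{i=1}^{2r}z_{Li}$ with 0-1 variables $z_{Li}$ of cost $c(L)((i-r)^2-(i-1-r)^2)$. These costs are nondecreasing in $i$. Hence the cheapest way to obtain a given $y_L$ costs $c(L)y_L^2$ plus a constant. For each $L$, impose

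$$y_L-\sum_{L'}y_{L'}-\sum_{v}\sum_{p:\,v\in D_p}\sigma(v)x_{pv}=0,$$

where $L'$ ranges over the children of $L$, and $v$ over the elements of $L$ that lie in no child.

Each variable occurs in one or two equations, with coefficients $\pm1$, at least one of which is $+1$. Regard an occurrence $-z$ as the literal $1-z$, adjusting the right-hand side. Each equation then says that exactly $b$ of its $\ell$ literals are true. We may assume $0\le b\le\ell$, since otherwise the system is infeasible.

Create a node for each occurrence of a literal. For each equation, add $\ell-b$ nodes adjacent to its $\ell$ literal nodes. Then give each literal node one *outer edge* as follows.

- If a variable has two equal literals, join their nodes.
- If it has two opposite literals, join both to one new node.
- If it has one literal, join its node to a new *optional* node.

Add one more optional node if the number of nodes is odd, and make the optional nodes a clique. Declare a literal true when its outer edge is used. This maps the perfect matchings onto the solutions of the system. Put the cost of each variable on the outer edge of one of its positive literals. A minimum-weight perfect matching now solves the problem.

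(2). Since $0\le\mu(W_j)\le r$, the constraints are equivalent to the single equation $\sum_j(r+1)^{j-1}(\mu(W_j)-N_j)=0$. It has the form $\sum a_{pv}x_{pv}=K$ with polynomially bounded integers $a_{pv}\ge0$. If $a_{pv}>0$, replace the edge carrying the cost of $x_{pv}$ by a path of $2a_{pv}-1$ edges. Color its odd-numbered edges red, and put the cost on its first edge. Color all other edges of the graph blue. The equation now says that the matching has $K$ red edges. ∎

### 2.2 Tracks and folds

In this subsection, edge lengths are nonnegative rationals. The *core* of a connected graph is obtained by deleting vertices of degree one, one at a time, as long as possible. For a vertex $v$, let $\pi(v)$ be the core vertex at which the tree containing $v$ is attached, and put $h(v):=d(v,\pi(v))$. For an edge $e$ outside the core, let $\lambda_e$ be its length and $L_e$ the set of vertices that it separates from the core. Then

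$$d(u,v)=d(\pi(u),\pi(v))+h(u)+h(v)-2\sum_{e:\,u,v\in L_e}\lambda_e.\tag{2.1}$$

A *track system* consists of a partition of the core vertices into *tracks*, a nonnegative function $t$ on the core vertices, and some disjoint pairs of tracks called *folds*, such that:

- **(T1)** $d(a,b)=|t(a)-t(b)|$ whenever $a$ and $b$ lie in the same track.
- **(T2)** $d(a,b)+|t(a)-t(b)|$ is constant on $U\times U'$ for each fold $\{U,U'\}$.
- **(T3)** $d$ is separable on $U\times U'$ for every other pair of distinct tracks.

When a construction produces an empty track, we discard it and dissolve its fold, if any.

**Proposition 2.2.** *Fix $k$, and suppose that a track system with at most $k$ tracks is given. Then minimizing (1.1) reduces to OPTIMAL EXACT MATCHING. If there is at most one fold, it can be done in polynomial time.*

*Proof.* Choose one track from each fold. Put $\sigma(v):=-1$ if $\pi(v)$ lies in a chosen track, and $\sigma(v):=1$ otherwise. A *group* is the union of the two tracks of a fold, or a track in no fold.

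For a group $A$, let $0=\tau_0<\tau_1<\cdots$ be the elements of $t(A)\cup\{0\}$. Take the sets $\pi^{-1}(\{a\in A:t(a)\ge\tau_i\})$, with weight $\tau_i-\tau_{i-1}$ for $i\ge1$ and weight $0$ for $i=0$. Take also the sets $L_e$, with weight $\lambda_e$. Adding the weights of equal sets, we obtain a weighted laminar family $(\mathcal L,c)$.

If $\pi(u)$ and $\pi(v)$ lie in the same group, the sets of the first kind containing both $u$ and $v$ have total weight $\min\{t(\pi(u)),t(\pi(v))\}$. If they lie in different groups, no member of $\mathcal L$ contains both. Define

$$R(u,v):=d(u,v)+2\sigma(u)\sigma(v)\sum_{L\ni u,v}c(L).$$

By (2.1), (T1)–(T3), and the identity $|s-s'|=s+s'-2\min\{s,s'\}$, the function $R$ is separable on $\pi^{-1}(U)\times\pi^{-1}(U')$ for all tracks $U,U'$, including $U=U'$. Moreover,

$$-\sum_{p<q}d(X_p,X_q)=-\frac12\sum_{u,v}d(u,v)\mu_u\mu_v=\sum_{L\in\mathcal L}c(L)y_L^2-\frac12\sum_{u,v}R(u,v)\mu_u\mu_v .$$

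Enumerate the at most $(r+1)^k$ nonnegative integer vectors $(N_U)$ with sum $r$. Under the constraints $\mu(\pi^{-1}(U))=N_U$, separability makes the last sum linear in $\mu$. Thus Lemma 2.1 (2) applies.

Now suppose that there is at most one fold. The set $L=\pi^{-1}(A)$ belongs to $\mathcal L$ for each group $A$, so we may prescribe $y_L$. This enforces the count of every track outside the fold, and the difference of the two counts in the fold. The sum of these two counts is then forced by $\mu(V)=r$. Thus Lemma 2.1 (1) suffices. ∎

If there is no fold, then $\sigma\equiv1$, and each subproblem is an M-convex intersection problem.

## 3 Algorithm for DISPERSION

Suppose that Theorem 1.1 (1) does not apply. Fix $m\ge4$ such that $\mathcal G$ contains neither $\Theta_m$, nor $K_{2,m}$, nor a square cactus with at least $m$ blocks. In case (3), we also require $\Omega_m\notin\mathcal G$. In this section, *bounded* means bounded by a function of $m$.

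### 3.1 Outline

**Algorithm 1.**

**Step 1:** Choose a maximal family $\mathcal T$ of edge-disjoint triangles of $G$. Replace the edges of each $abc\in\mathcal T$ by a new vertex, its *center*, adjacent to $a,b,c$. The edge to $a$ gets length $(d(a,b)+d(a,c)-d(b,c))/2$, and similarly for $b$ and $c$. Call the resulting graph $G'$.

**Step 2:** Construct a track system for $G'$.

**Step 3:** Apply Proposition 2.2.

Step 1 preserves the distances on $V$. The next two propositions implement Step 2.

**Proposition 3.1.** *A track system for $G'$ with boundedly many tracks can be found in polynomial time.*

**Proposition 3.2.** *If $\Omega_m\notin\mathcal G$, such a system with at most one fold can be found in polynomial time.*

In both constructions, the values of $t$ have bounded denominators and are at most the total edge length. Hence Algorithm 1 proves Theorem 1.1 (3) and one direction of (2). The propositions are proved in Sections 3.3 and 3.4.

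### 3.2 Structure of $G'$

We use two known theorems.

- For every $k$ there is $s$ such that each graph has either $k$ vertex-disjoint cycles with at least four edges, or at most $s$ vertices meeting all such cycles. This is the Erdős–Pósa property of $C_4$-minors [20].
- For every $k$, each graph of sufficiently large cyclomatic number has $k$ edge-disjoint cycles [9].

**Lemma 3.3.** *The cyclomatic number of $G'$ is bounded.*

*Proof.* Call a cycle *big* if it has at least four edges.

**Claim.** *Every family of edge-disjoint big cycles in $G$ has bounded size.*

*Proof of Claim.* Suppose that $G$ has $m$ vertex-disjoint big cycles. Extend them to a connected spanning subgraph with no other cycle. Contracting its bridges and shortening its cycles gives a square cactus with $m$ blocks, a contradiction. Hence a bounded vertex set meets all big cycles. Likewise, $G$ has no $m$ big cycles that pairwise meet exactly in one common vertex.

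It remains to show that no vertex $v$ lies on $3m^3$ cycles of the family. Suppose that $v$ does. After deleting $v$, each of these cycles lies in one component of $G-v$. By the preceding observation, fewer than $m$ components occur. Since the cycles are edge-disjoint, some component contains at least $3m^2$ neighbors of $v$. Let $T$ be a minimal tree in this component containing these neighbors. Its leaves are neighbors of $v$.

If $T$ has at least $m$ leaves, contracting its other vertices to a point gives a $K_{2,m}$-minor. Otherwise $T$ is a union of fewer than $m$ paths, and one of them contains $3m$ neighbors of $v$. Grouping these neighbors into consecutive triples gives $m$ big cycles that pairwise meet only in $v$. Both cases are impossible. ∎

Now take edge-disjoint cycles in $G'$. A center has degree three, so it lies on at most one of them. Replace each passage through a center by the corresponding edge of its triangle. Each cycle has at least three vertices in $V$, because the triangles in $\mathcal T$ are edge-disjoint and their edges were deleted. Thus we obtain cycles of $G$.

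Suppose that one of these is a triangle. By the maximality of $\mathcal T$, it uses an edge $ab$ of some $abc\in\mathcal T$. It does not contain $c$, since the center was visited only once. We may therefore replace $ab$ by the path $acb$. The resulting cycles are big and edge-disjoint, so their number is bounded by the Claim. The lemma follows from [9]. ∎

If $G'$ is a tree, its core is one vertex and both propositions are trivial. Assume otherwise. Call a core vertex a *branch vertex* if its degree in the core is at least three. If there is none, designate one core vertex as a branch vertex.

By Lemma 3.3, the branch vertices divide the core into boundedly many paths, possibly closed. Such a path is a *thread* if it has at least $2m+2$ interior vertices. The set $B$ of core vertices that are not interior to a thread has bounded size. A vertex set is *connected* if it induces a connected subgraph.

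**Lemma 3.4.**

1. *The core has no two disjoint connected sets joined by three threads whose interiors avoid both sets.*
2. *If $\Omega_m\notin\mathcal G$, deleting the interiors of any two threads disconnects the core.*

*Proof.* Centers are pairwise nonadjacent, and any two neighbors of a center are adjacent in $G$. Hence $S\cap V$ is connected in $G$ whenever $S$ is connected in $G'$ and meets $V$. Also, a thread has at least $m+1$ interior vertices in $V$, and in their order they form a path of $G$.

Suppose that (1) fails. Enlarge both sets along each of the three threads, up to and including the first interior vertex in $V$. In $G$ we obtain two disjoint connected sets joined by three disjoint paths, each with at least $m$ edges and with interior outside the sets. This gives a $\Theta_m$-minor. If (2) fails, the same argument, applied to the connected remainder of the core and the two threads, gives an $\Omega_m$-minor. ∎

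### 3.3 Proof of Proposition 3.1

Regard each thread as a real interval, and cut it at its midpoint into two *arcs*. Let $H$ be the multigraph whose vertices are the elements of $B$ and the midpoints, and whose edges are the arcs and the core edges inside $B$. Its size is bounded.

Parametrize an arc $e$ of length $\lambda_e$ by the distance $s$ from one end $e^0$, and let $e^1$ be the other end. The arc is a shortest path between its ends, since any other path between them contains the other half of the thread. Thus $d(s,s')=|s-s'|$ on $e$. For a point $z$ not interior to $e$,

$$d(s,z)=\min\{s+d(e^0,z),\ \lambda_e-s+d(e^1,z)\}.\tag{3.1}$$

For each vertex $z$ of $H$, mark the unique $s\in[0,\lambda_e]$ at which the two terms agree. In particular, both ends are marked. The open intervals between consecutive marks are called *segments*.

On a segment $I\subseteq e$, the function $d(\cdot,z)$ is affine with slope $1$ or $-1$ for every vertex $z$ of $H$. Let $S_I^+$ and $S_I^-$ be the corresponding sets of vertices. Then $e^0\in S_I^+$ and $e^1\in S_I^-$. Both sets are connected in $H$. Indeed, if $d(s,z)=s+d(e^0,z)$, the same equality holds for every vertex on a shortest $e^0$–$z$ path. The argument for $S_I^-$ is symmetric.

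Segments $I\subseteq e$ and $J\subseteq f$ on distinct arcs are *opposite* if $d$ is not affine on $I\times J$.

**Claim 1.** *If $I$ and $J$ are opposite, then $f$ joins $S_I^+$ and $S_I^-$. After possibly reversing $f$, we have $d(s,s')=C-|s-s'-\gamma|$ on $I\times J$ for some constants $C,\gamma$.*

*Proof.* Apply (3.1) to $f$. It expresses $d$ on $I\times J$ as the minimum of two affine functions with gradients $(\varepsilon_0,1)$ and $(\varepsilon_1,-1)$, where $\varepsilon_i$ is the slope of $d(\cdot,f^i)$ on $I$. Applied to $e$, it expresses $d$ as the minimum of two affine functions whose slopes in $s$ are $1$ and $-1$.

Since $d$ is not affine, each of these functions agrees with $d$ on a nonempty open set. So the two pairs coincide, and $\varepsilon_0=-\varepsilon_1$. Both assertions follow. ∎

For opposite $I$ and $J$, the line $s-s'=\gamma$ meets $I\times J$. Its intersection with this rectangle projects onto open intervals $I_J\subseteq I$ and $J_I\subseteq J$ of equal length.

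**Claim 2.** *For fixed $I$, the intervals $I_J$ are pairwise disjoint.*

*Proof.* Suppose that $s\in I_J\cap I_{J'}$ with $J\ne J'$. An arc has at most one point at which the routes from $s$ through its two ends are equally long. Hence $J$ and $J'$ lie on distinct arcs $f$ and $f'$. By Claim 1, the cut of $H$ between $S_I^+$ and $S_I^-$ contains the three arcs $e,f,f'$.

A midpoint has degree two, so it cannot form a whole side of this cut. Since both sides are connected, at most one of its two arcs lies in the cut. Thus $e,f,f'$ belong to three distinct threads, each having one end on each side.

Every midpoint incident to the cut is a leaf of its side, attached to a vertex of $B$. Delete these midpoints, and replace every other midpoint by the interior of its thread. The two sides become disjoint connected sets in the core, contradicting Lemma 3.4 (1). ∎

Mark also the ends of all intervals $I_J$. Call the open intervals between consecutive marks *cells*. There are boundedly many cells, and by Claim 2 each $I_J$ is a cell.

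Assign each interior vertex of a thread to one arc containing it. The vertices of an arc that lie in one cell form a track, and so do those located at one mark. Each vertex of $B$ is a track by itself. The folds are the pairs $\{I_J,J_I\}$, which are disjoint by Claim 2. On a cell, let $t$ be the distance from one of its ends. In a fold, choose ends that correspond under $s-s'=\gamma$. On the other tracks, put $t:=0$.

Condition (T1) is clear, and (T2) follows from Claim 1. Condition (T3) is immediate if one of the tracks is located at a single point, or if both are cells of the same arc. Finally, let $I'\subseteq I$ and $J'\subseteq J$ be cells on distinct arcs. Then $d$ is affine on $I'\times J'$ unless $I,J$ are opposite and their line meets $I'\times J'$. In that case $I'=I_J$ and $J'=J_I$, so the two cells form a fold. This proves (T3).

The construction requires only shortest-path computations. ∎

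### 3.4 Proof of Proposition 3.2

Let $P_1,\dots,P_j$ be the threads that lie on cycles. Each vertex of $B$ is a track by itself, with $t:=0$. The interior of each thread other than $P_1,\dots,P_j$ is a track, with $t$ the distance from one end. Such a thread consists of bridges, so $d$ is separable between it and any set lying on one side of it. If $j=0$, we are done.

Let $j\ge1$. A cycle through one $P_i$ contains all of them. Indeed, if it avoided $P_{i'}$, we could delete the interior of $P_{i'}$ and then that of $P_i$ without disconnecting the core, contrary to Lemma 3.4 (2).

Let $C$ be a shortest cycle through $P_1$. Deleting the interiors of $P_1,\dots,P_j$ cuts $C$ into paths $Q_1,\dots,Q_j$, possibly trivial. These lie in distinct components of the remaining graph, since otherwise some cycle would contain some but not all of the $P_i$. By the choice of $C$, each $Q_i$ is a shortest path between its ends within its component. A path between interior vertices of $P_1,\dots,P_j$ can cross that component only from one end of $Q_i$ to the other. Therefore the distances between these interior vertices are attained on $C$.

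Let $2\Lambda$ be the length of $C$, and let $\theta(a)\in[0,2\Lambda]$ be the position of such a vertex $a$ along $C$. The vertices with $\theta<\Lambda$ form a track with $t:=\theta$. The others form a track with $t:=\theta-\Lambda$. Distances are $|t(a)-t(b)|$ within either track and $\Lambda-|t(a)-t(b)|$ between them. We take this pair as the only fold. Since $C$ lies on one side of every bridge, (T3) holds as well. ∎

## 4 Lower bounds

In each reduction we construct a function $\Phi\simeq-\sum_{p<q}d(X_p,X_q)$. The unary terms in this relation are explicit integers of polynomial magnitude, so minimizing $\Phi$ is an instance of DISPERSION. Proposition 4.2 completes the proof of Theorem 1.1 (2), and Propositions 4.4–4.6 prove (1).

### 4.1 Figure-eights and square cacti

Let $G$ be a connected graph with unit lengths whose blocks are even cycles. For a vertex $v$ of a block $Z$, let $V_Z(v)$ be the vertex set of the component of $G-E(Z)$ containing $v$. A vector $\eta\in\mathbf R^V$ with $\eta(V)=0$ is *balanced* if $\eta(V_Z(v))=\eta(V_Z(v^*))$ for every block $Z$ and all antipodal vertices $v,v^*$ of $Z$.

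**Lemma 4.1.** *For every $\nu\in\mathbf Z^V$ with $\nu(V)=r$, there is a nonnegative integer-valued function $\Phi_\nu\simeq-\sum_{p<q}d(X_p,X_q)$ that vanishes exactly when $\mu-\nu$ is balanced.*

*Proof.* Deleting two opposite edges of a block splits $V$ into two sides. Let $\mathcal S$ contain one side of each such split. The distance between two vertices is the number of splits separating them. Hence

$$-\sum_{p<q}d(X_p,X_q)=-\sum_{S\in\mathcal S}\mu(S)(r-\mu(S))\simeq\sum_{S\in\mathcal S}(\mu(S)-\nu(S))^2=:\Phi_\nu .$$

Put $\eta:=\mu-\nu$. Rotating a side $S$ by one step around its block $Z$ changes $\eta(S)$ by $\eta(V_Z(v^*))-\eta(V_Z(v))$ for an antipodal pair $v,v^*$. Thus $\Phi_\nu=0$ implies that $\eta$ is balanced. Conversely, if $\eta$ is balanced, a half turn gives $\eta(S)=\eta(V\setminus S)$, and so $\eta(S)=0$. ∎

**Proposition 4.2.** *OPTIMAL EXACT MATCHING reduces to DISPERSION on figure-eights.*

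*Proof.* Let the input graph have vertex set $[r]$, with $r$ even, and $q\ge1$ edges with weights $w$. Take $G=\Omega_{2q+2}$, with common vertex $o$. To each edge $e=\{p,p'\}$ assign its own antipodal pair $\{e_p,e_{p'}\}$ not containing $o$. Use the first cycle for red edges and the second for blue edges. Put $D_p:=\{e_p:e\ni p\}$. If some $D_p$ is empty, there is no perfect matching.

On each cycle, choose an antipodal pair not containing $o$. Let $\nu$ be $k$ on both vertices of the first pair, $r/2-k$ on both vertices of the second, and zero elsewhere. Both $\mu$ and $\nu$ vanish at $o$ and at its two antipodes. Therefore $\mu-\nu$ is balanced if and only if $\mu_{e_p}=\mu_{e_{p'}}$ for every edge and exactly $2k$ variables lie on the first cycle. The zeros of $\Phi_\nu$ thus correspond to the perfect matchings with $k$ red edges.

Multiply the lengths and $\Phi_\nu$ by $1+\sum_e|w(e)|$, and add $w(e)$ to the cost of one of the two labels of each $e$. If a matching with $k$ red edges exists, every minimizer gives one of minimum weight. ∎

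**Remark 4.3.** On a single cycle, the same construction encodes minimum-weight perfect matching in any graph. For $K_6$, the 0-1 encoding of $\Phi_\nu$ is not a sum of two M-convex functions, quadratic or not.

Indeed, the minimizers of such a sum are the common bases of two matroids [18, Section 8.3]. Their affine hull is defined by a totally unimodular system with integer right-hand side [21, Section 41.4]. So whenever this hull meets a coordinate subspace, the intersection contains an integer point.

Split the vertices of $K_6$ into two triangles. Let $x_i$ be the average of the perfect matchings with $i$ crossing edges. The point $(3x_1-x_3)/2$ lies in the affine hull and vanishes on all crossing edges. No integer point of the hull does so, by the degree equations and parity.

**Proposition 4.4.** *If a minor-closed class $\mathcal G$ contains arbitrarily large square cacti, then DISPERSION($\mathcal G$) is strongly NP-hard.*

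*Proof.* A large square cactus has a vertex in many blocks or a long path in its block tree. In the second case, each inner block on the path has two cut vertices on the path, which are either adjacent or antipodal. Keep only these blocks, and contract each block of the less frequent type to a point. It follows that $\mathcal G$ contains every member of one of three explicit sequences: the *bouquets*, in which all blocks share one vertex, or the *chains* of one of the two types.

For a block $Z$ with vertices $o,a,b,c$ in cyclic order, put $\omega_Z:=\chi_a+\chi_c-\chi_o-\chi_b$. This vector is balanced. Conversely, every balanced $\eta$ is a linear combination of the $\omega_Z$. To see this, take a block $Z$ in which $a,b,c$ lie in no other block. Then $\eta_a=\eta_c$ and $\eta_b=-(\eta_a+\eta_b+\eta_c)$. Hence $\eta-\eta_a\omega_Z$ vanishes on $a,b,c$, and induction applies.

We reduce from SAT with at most three occurrences of each variable [22]. After eliminating pure variables and changing signs, each of the $n$ variables occurs at most twice positively and at most once negatively. We may assume that there are at most $2n$ clauses, since otherwise the formula is unsatisfiable.

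Take a bouquet with $n$ blocks and select all of them, or a chain with $2n$ blocks and select every second one. Write the $j$th selected block as $Z_j=o_ja_jb_jc_j$, so that $a_j,b_j,c_j$ lie in no other selected block. Represent the positive occurrences of the $j$th variable by distinct vertices among $a_j,c_j$, and its negative occurrence by $b_j$.

Let $r:=2n$. For each clause, introduce a VCSP variable whose domain consists of the vertices representing its literals. The remaining VCSP variables may take any vertex of a selected block. Put $\nu:=\sum_j(\chi_{o_j}+\chi_{b_j})$.

Suppose that $\Phi_\nu=0$, and write $\mu-\nu=\sum_Zz_Z\omega_Z$. An unselected block has a vertex in no other block, and $\mu=\nu=0$ there. So its coefficient is zero. Writing $z_j:=z_{Z_j}$, we get $\mu_{a_j}=\mu_{c_j}=z_j$ and $\mu_{b_j}=1-z_j$. Thus $z\in\{0,1\}^n$, and every clause has chosen a literal that is true under $z$.

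Conversely, let $z$ satisfy the formula. Place each clause at one of its true literals. These vertices are distinct, so the remaining variables can be placed to give $\mu=\nu+\sum_jz_j\omega_{Z_j}$. Then $\Phi_\nu=0$. ∎

### 4.2 Theta graphs

**Proposition 4.5.** *DISPERSION is strongly NP-hard on theta graphs with unit lengths.*

*Proof.* We reduce from EXACT COVER BY 3-SETS [10]. Let $T_1,\dots,T_n$ be triples whose union is a set of size $3q$. Put $M:=2n+1$. In $\Theta_{2M}$, let $P_i(s)$ be the vertex of the $i$th path at distance $s$ from a fixed common end. For $i\ne i'$ we have $d(P_i(s),P_{i'}(s'))=2M-|s+s'-2M|$. For $\tau\in[2n]$, put

$$\gamma_1(\tau):=P_1(M+\tau),\qquad\gamma_2(\tau):=P_2(M-\tau),\qquad\gamma_3(\tau):=P_3(M+\tau).$$

Then

$$d(\gamma_i(\tau),\gamma_{i'}(\tau'))=\begin{cases}|\tau-\tau'|&\text{if }i=i',\\2M-|\tau-\tau'|&\text{if }|i-i'|=1,\\2M-\tau-\tau'&\text{if }|i-i'|=2.\end{cases}$$

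Each domain will lie on one path, so the number of variables on each path is constant. Let $y_i(\tau)$ count the variables at vertices $\gamma_i(\tau')$ with $\tau'\ge\tau$. Counting the pairs separated by each threshold $\tau$ gives

$$-\sum_{p<p'}d(X_p,X_{p'})\simeq\sum_{\tau=1}^{2n}Q(y_1(\tau),y_2(\tau),y_3(\tau)),\qquad Q(a,b,c):=a^2-2ab+(b-c)^2.\tag{4.1}$$

Introduce the following variables:

- for each element $e$, one variable with domain $\{\gamma_1(2j):e\in T_j\}$;
- $3(n-q)$ slack variables with domain $\{\gamma_1(2j-1):j\in[n]\}$;
- for each $j\in[n]$ and $i\in\{2,3\}$, three variables with domain $\{\gamma_i(2j-1),\gamma_i(2j)\}$.

Put $u_j:=y_1(2j-1)-3(n-j+1)$, and let $a_j,b_j,c_j$ be the values of $y_i(2j)-3(n-j)$ for $i=1,2,3$. The numbers $y_2(2j-1)$ and $y_3(2j-1)$ are constant, while $b_j$ and $c_j$ range freely over $\{0,1,2,3\}$. Translating the arguments of $Q$ changes it by an affine function. Hence (4.1) is $\simeq$ to

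$$\Phi:=\sum_j\left(u_j^2+Q(a_j,b_j,c_j)+3b_j\right).$$

For $0\le b\le3$, the expression

$$Q(a,b,c)+3b=(b-c)^2+\Big(1-\frac b3\Big)a^2+\frac b3(a-3)^2$$

is nonnegative, and it vanishes exactly when $a=b=c\in\{0,3\}$. In particular, $\Phi\ge0$.

If $\Phi=0$, then all $u_j$ vanish, so $\gamma_1(2j)$ carries exactly $a_j\in\{0,3\}$ variables. The triples with $a_j=3$ form an exact cover. Conversely, given an exact cover, place each element at its triple, place three slack variables at $\gamma_1(2j-1)$ for each unused $T_j$, and take $b_j=c_j=a_j$. Then $\Phi=0$. ∎

### 4.3 The graphs $K_{2,m}$

The last reduction uses large groups of identical variables joined by a few linking variables. This device is borrowed from the hardness proof for maximum cut on interval graphs [2].

**Proposition 4.6.** *DISPERSION is strongly NP-hard on the graphs $K_{2,m}$, even if every domain has two elements.*

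*Proof.* Give every label of every variable its own vertex on the side of size $m$. Such a vertex will have an integer *height* $t$. Its two edges get lengths $M+t$ and $M-t$, in a fixed order of the other two vertices, where $M$ exceeds all $|t|$. Two distinct vertices of heights $t,t'$ are then at distance $2M-|t+t'|$.

The value $|t+t'|$ equals $|t|+|t'|-2\min\{|t|,|t'|\}$ if the signs are opposite, and $|t|+|t'|$ otherwise. For $\tau\ge1$, let $y(\tau)$ count the variables at height at least $\tau$, and let $z(\tau)$ count those at height at most $-\tau$. Then

$$-\sum_{p<p'}d(X_p,X_{p'})\simeq-2\sum_{\tau\ge1}y(\tau)z(\tau).\tag{4.2}$$

We reduce from MAXIMUM CUT [10]. Let the input graph have vertex set $[n]$, $q\ge1$ edges, and maximum cut size $\kappa$. Put $N:=2nq^2$, and introduce the following variables.

| For each | Number of variables | The two heights | Number choosing the second |
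|---|---|---|---|
| $j\in[n]$ | $2N$ | $2j-2,\ 2j-1$ | $N+a_j$ |
| $j\in[n]$ | $2N$ | $-2j,\ -2j+1$ | $N+b_j$ |
| $j\in[n]$ | $2N$ | $-2j,\ 2j$ | $N+g_j$ |
| edge $e=\{i,j\}$, $i<j$ | $2$ | $2i-1,\ 2j-1$ | $1+\xi_e$ |

The integers $a_j,b_j,g_j\in[-N,N]$ and $\xi_e\in[-1,1]$ can be chosen independently. Put $f_j:=g_j+\cdots+g_n$. For $0\le k\le n$, let $w_k$ be the sum of $\xi_e$ over the edges $e=\{i,j\}$ with $i\le k<j$, so that $|w_k|\le q$. Up to additive constants,

$$\begin{aligned}y(2j-1)&=f_j+a_j+w_{j-1},& z(2j-1)&=-f_j,\\ y(2j)&=f_j+w_j,& z(2j)&=-f_j-b_j.\end{aligned}$$

Hence (4.2) is $\simeq$ to $\Phi:=2\sum_j\phi_j$, where

$$\phi_j:=2f_j^2+f_j(a_j+b_j+w_{j-1}+w_j)+w_jb_j .$$

For every $s\in\{1,-1\}^n$, we have

$$\sum_js_j(w_j-w_{j-1})=\sum_{e=\{i,j\},\,i<j}\xi_e(s_i-s_j)\ge-2\kappa.\tag{4.3}$$

Equality holds if $s$ is a maximum cut and $\xi_e=(s_j-s_i)/2$.

(Upper bound). Choose such $s$ and $\xi$. Put $a_j=b_j=s_jN$ and $f_j=-s_jN/2$. This is feasible, since the resulting $g_j$ are integers in $[-N,N]$. Then $2\phi_j=-N^2+Ns_j(w_j-w_{j-1})$, and so $\Phi=-nN^2-2N\kappa$.

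(Lower bound). Take any assignment. Minimizing over real $f_j$ gives $\phi_j\ge\psi_j(a_j,b_j)$, where

$$\psi_j(a,b):=w_jb-\tfrac18(a+b+w_{j-1}+w_j)^2 .$$

This function is concave, so its minimum on $[-N,N]^2$ is attained at a corner. Put $\rho_j:=(w_{j-1}+w_j)^2/8\le q^2/2$. For $s=\pm1$,

$$\psi_j(sN,sN)=-\frac{N^2}2+\frac{sN}2(w_j-w_{j-1})-\rho_j,\qquad\psi_j(sN,-sN)\ge-qN-\rho_j .$$

Since $N\ge2q$, the minimum is attained at $(s_jN,s_jN)$ for some sign $s_j$. Summing over $j$ and using (4.3), we obtain $\Phi\ge-nN^2-2N\kappa-nq^2$.

The two bounds differ by $nq^2<2N$. Therefore the minimum of $\Phi$ determines $\kappa$. ∎

This completes the proof of Theorem 1.1.

## References

1. Z. Abbassi, V. S. Mirrokni, and M. Thakur. Diversity maximization under matroid constraints. *KDD*, 2013.
2. R. Adhikary, K. Bose, S. Mukherjee, and B. Roy. Complexity of maximum cut on interval graphs. *SoCG*, 2021.
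3. R. Campbell, K. Hendrey, B. Lund, and C. Tompkins. Metric graphs of negative type. Preprint, 2025.
4. A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. *SoCG*, 2016. arXiv:1511.07077.
5. M. C. Cooper and S. Živný. Hybrid tractability of valued constraint problems. *Artificial Intelligence* 175, 2011.
6. M. C. Cooper and S. Živný. Tractable triangles and cross-free convexity in discrete optimisation. *J. Artificial Intelligence Research* 44, 2012.
7. Y. Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.
8. J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
9. P. Erdős and L. Pósa. On the maximal number of disjoint circuits of a graph. *Publ. Math. Debrecen* 9, 1962.
10. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
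11. D. Goel. Deterministic exact matching in subexponential time. arXiv:2612.04427, 2026.
12. P. Hansen and I. D. Moon. Dispersing facilities on a network. *Cahiers du GERAD* G-95-45, 1995.
13. H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Mathematical Programming* 155, 2016.
14. H. Hirai, Y. Iwamasa, K. Murota, and S. Živný. A tractable class of binary VCSPs via M-convex intersection. *ACM Transactions on Algorithms* 15, 2019. arXiv:1801.02199.
15. H. Hirai and K. Murota. M-convex functions and tree metrics. *Japan J. Industrial and Applied Mathematics* 21, 2004.
16. Y. Iwamasa, K. Murota, and S. Živný. Discrete convexity in joint winner property. *Discrete Optimization* 28, 2018.
17. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
18. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
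19. C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM* 29, 1982.
20. N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combinatorial Theory, Series B* 41, 1986.
21. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
22. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
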